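\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Error-based Thinning on Random Access Channels:\\ An Elementary Proof of the Asymptotically Optimal Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In error-based thinning, $M$ sensors report independent Gaussian random walks with step variance $\sigma^2$ over a collision channel. A sensor becomes active when its estimation error reaches a common threshold. It then contends until its sample is delivered, using Rivest's slotted ALOHA with arrival estimate $1/e$. Chen, Liao and Saeedi Bidokhti found that, for large $M$, the best threshold is approximately $\sigma\sqrt{eM}$ and the normalized error is approximately $e\sigma^2/6$. Their derivation uses two assumptions on the traffic, ergodic and renewal arguments, and a Brownian approximation. We give a proof that needs none of these. Two one-slot moment identities write the excess error exactly as a throughput deficit, a mean square and a vanishing term. Elementary drift estimates then handle the channel. As $M\to\infty$, no sequence of thresholds improves on $e\sigma^2/6$, and this value is attained if and only if the threshold is asymptotic to $\sigma\sqrt{eM}$. The proof also covers a fixed erasure probability, provided that a sensor whose packet is erased stays active.
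\end{abstract}

\section{Introduction}

\subsection{Motivation}
When many sensors share one channel, it is natural to give the channel to those whose information is most needed. Chen, Liao and Saeedi Bidokhti \cite{CLS} proposed a decentralized way to do this, called error-based thinning (EbT). A sensor is silent until the receiver's error about its process reaches a threshold $\beta$, and then it joins a stabilized ALOHA protocol. Their main result \cite[Theorem~1]{CLS} is that $\beta\approx\sigma\sqrt{eM}$ is optimal for $M$ sensors, with a normalized average estimation error (NAEE) of about $e\sigma^2/6$. This is one third of the value they obtain for age-based thinning.

The derivation in \cite{CLS} follows a sensor from one delivery to the next. These cycles are dependent, so a law of large numbers is first obtained from geometric ergodicity. The cost of a cycle is then split into two parts. One is approximated by Brownian motion, and the other is estimated by expanding the distribution of the transmission delay. Throughout, activations are assumed to be nearly independent, and the channel is assumed to be stabilized at a throughput near $1/e$. Our aim is to show that the result is easier to prove one slot at a time.

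\subsection{Related Work}
The closest work is \cite{CLS}, to which the policy and both constants are due. We know of no other proof of its theorem. Our tools come from three areas.

\textbf{Sampling}: The factor $3$ between periodic and threshold sampling of a Wiener process goes back to {\AA}str\"om and Bernhardsson \cite{AB}. The optimal error $1/(6f)$ at sampling rate $f$ appears in \cite{NB,SPU}. Sun, Polyanskiy and Uysal-Biyikoglu \cite[Lemma~4]{SPU} express the accumulated squared error through the fourth moment at a stopping time, and \cite{CLS} applies this to the silent part of a cycle. We apply a discrete form of the same identity to the whole error process.

\textbf{Random access}: Feedback control of ALOHA was analyzed through drifts by Hajek and van Loon \cite{HvL}. The rule used here is Rivest's \cite{Rivest}. Tsitsiklis \cite{Tsitsiklis} proved its stability for Poisson arrivals of rate below $1/e$, using a Lyapunov function that compares the backlog with its estimate. We borrow that idea. His theorem does not apply here, since our traffic depends on past deliveries and its load is critical. Thresholds on age are studied in \cite{CGHS,YU}, and error thresholds for repetition-based ALOHA in \cite{Talli}.

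\textbf{Probabilistic tools}: Setting the average drift of a test function to zero is standard in queueing theory \cite{ES}. So is the separation of slow and fast variables \cite{Kurtz}. The monotonicity of first-passage hazard rates under total positivity is also classical \cite{Karlin,ASS}. We prove the simple cases that we need.

\subsection{Contributions}
For independent, identically distributed Gaussian random walks and the EbT policy of Section~\ref{sec:ebt}, we prove \cite[Theorem~1]{CLS} as a limit theorem for the true NAEE. Optimality refers, as in \cite{CLS}, to the choice of a fixed threshold common to all sensors.

The theorem is read off from an exact identity (Lemma~\ref{lem:identity}) whose proof takes a few lines. This identity replaces the cycle decomposition, the law of large numbers and the Brownian approximation. Three lemmas about the channel replace Assumptions~1 and~2 of \cite{CLS} and its delay analysis. They are proved in the appendices from textbook facts. No stationary distribution is constructed, and no result of \cite{CLS} is used.

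Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} proves the theorem. Section~\ref{sec:erasure} adds erasures, and Section~\ref{sec:end} lists some questions that remain.

\subsection{Notation}
For a process $Y$, we write $Y'(k)=Y(k+1)$ and $\Delta Y=Y'-Y$, and we usually omit the slot index. The threshold may depend on $M$. The symbols $o(\cdot)$ and $\to$ refer to $M\to\infty$, and $a\sim b$ means $a/b\to1$. The letter $C$ denotes constants independent of $M$, $\beta$ and $k$.

\section{System Model}\label{sec:model}
Node $i\in\{1,\dots,M\}$ observes the walk $X_i(k+1)=X_i(k)+W_i(k)$, where $X_i(0)=0$ and the $W_i(k)$ are independent $\mathcal N(0,\sigma^2)$ variables. In each slot $k\ge1$, a node may transmit its current sample. The sample is delivered if no other node transmits. Let $d_i(k)$ indicate a delivery from node $i$, with $d_i(0)=0$. After each slot, all nodes learn whether there was a collision.

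The estimate $\hat X_i(k)$ is the last sample delivered before slot $k$, or $0$ if there is none. The error $\mathcal E_i=X_i-\hat X_i$ therefore obeys
\begin{equation}\label{eq:error}
\mathcal E_i'=(1-d_i)\mathcal E_i+W_i .
\end{equation}
Put $\psi_i=|\mathcal E_i|$. We define time averages and the NAEE by
\begin{equation}\label{eq:L}
\av{Y}=\lim_{K\to\infty}\frac1K\sum_{k=1}^K\E[Y(k)],
\qquad
L=\frac1{M^2}\sum_{i=1}^M\av{\psi_i^2}.
\end{equation}
To avoid assuming that these limits exist, we take them along an arbitrary free ultrafilter, which may depend on $M$ and $\beta$. Our results thus hold whether $L$ is defined by an upper or a lower limit. We only use that $\av{\cdot}$ is linear, positive and shift invariant on processes with $\sup_k\E|Y(k)|<\infty$. In particular, $\av{\Delta Y}=0$ for such processes.

\section{Analysis of the Threshold Policy}\label{sec:main}

\subsection{Error-based Thinning}\label{sec:ebt}
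Fix $\beta\ge0$. After each delivery, and at the start, node $i$ is inactive until the first slot in which $\psi_i\ge\beta$. From that slot on it is \emph{active}, up to and including the slot of its next delivery.\footnote{This is \cite[Definition~2]{CLS}, on which the theorem there is based. The pseudocode in \cite{CLS} instead tests the threshold anew in every slot. We do not treat that variant.} Active nodes transmit independently with probability $p=\min(1,1/\hat N)$, where $\hat N(1)=1/e$ and
\begin{equation}\label{eq:rivest}
\hat N'=
\begin{cases}
\hat N+e^{-1}+(e-2)^{-1}&\text{after a collision},\\
(\hat N-1)^++e^{-1}&\text{otherwise}.
\end{cases}
\end{equation}
This is rule (19) of \cite{CLS}, with the arrival estimate $1/e$ chosen there. We denote the resulting NAEE by $L(M,\beta)$. Scaling the walks reduces everything to $\sigma=1$, which we assume in all lemmas and proofs.

\subsection{Preliminaries}
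Let $N(k)$ be the number of active nodes and $D(k)\in\{0,1\}$ the number of deliveries in slot $k$. Let $A(k)$ be the number of activations at the start of slot $k+1$, so that $\Delta N=A-D$. The throughput is $c=\av{D}$, and the active fraction is $\alpha=\av{N}/M$. Let $u_i(k)$ count the slots before $k$ in the current active period of node $i$, with $u_i(k)=0$ if the node is inactive. We drop the index when referring to node~$1$. By symmetry,
\[
\av{d}=c/M,\qquad \av{\psi^2}=ML .
\]

Let $\G_k$ be generated by the activations up to slot $k$ and the transmissions before slot $k$. Put $y=(\hat N-1)^+$, so that $p=1/(1+y)$. Given $\G_k$, the slot is idle or successful with respective probabilities
\begin{equation}\label{eq:P}
P_0=(1-p)^N,\qquad P_1=Np(1-p)^{N-1},\qquad\text{and}\qquad yP_1=NP_0 .
\end{equation}
For $N\ge1$, maximizing over $p$ gives
\begin{equation}\label{eq:P1}
P_1\le(1-1/N)^{N-1}\le e^{-1}+1/N .
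\end{equation}

The following construction has the same law as the system. Attach an independent standard Gaussian random walk to each slot $j$. It serves as the error of the node delivered in slot $j$, if any, until that node's next delivery. Give each node one further walk for its first cycle. The protocol sees a walk $S$ only through its exit time
\[
J=\min\{h\ge1:|S_h|\ge\beta\}.
\]
Steps taken after the exit time do not affect the protocol. Hence, given the whole history $\G_\infty$, the error of an active node has the form
\begin{equation}\label{eq:rep}
\psi=|\beta+\eta+\sqrt u\,\xi| ,
\end{equation}
where $\eta=|S_J|-\beta\ge0$ is the overshoot and $\xi$ is an independent standard normal variable. Moreover, the conditional law of $\eta$ is stochastically smaller than that of $|\xi|$. To see this, condition on $J$, $S_{J-1}$ and the side of exit. Then $\eta$ is the excess of a standard normal variable over some level $t\ge0$. The Gaussian tail is log-concave, so this excess is stochastically largest at $t=0$.

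We need three facts about the channel. The first is a crude bound on waiting times.

\begin{lemma}\label{lem:wait}
For all $M$, $\beta$ and $k$, we have $\E[\hat N(k)^2]\le CM^2$ and $\E[u(k)^2]\le CM^2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:wait}.
\end{proof}

With \eqref{eq:rep}, this gives $\sup_k\E[\psi(k)^4]<\infty$ for fixed $M$ and $\beta$. These moment bounds justify every use of $\av{\Delta Y}=0$ below.

The second fact is that the traffic cannot stay above $1/e$ for long stretches of time.

\begin{definition}
A process $Z$, depending on $M$, is \emph{slow} if $0\le Z\le C$ and $\av{|\Delta Z|}\to0$. It need not be adapted.
\end{definition}

\begin{lemma}\label{lem:cap}
For every sequence of thresholds and every slow $Z$,
\[
\av{Z(D-e^{-1})}\le o(1),\qquad \av{Z(A-e^{-1})}\le o(1).
\]
In particular, $c\le e^{-1}+o(1)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cap}.
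\end{proof}

The third fact is that few nodes are active at the proposed threshold.

\begin{lemma}\label{lem:backlog}
If $\beta^2\sim eM$, then $\alpha\to0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:backlog}.
\end{proof}

\begin{remark}
The corresponding step in \cite[Appendix~D]{CLS} goes through the bound $M\alpha<2/e$. The simulation in \cite[Section~VI]{CLS} gives $M\alpha\approx8.7$ at $M=500$. We neither use nor claim that bound.
\end{remark}

\subsection{An Exact Form of the NAEE}

\begin{lemma}\label{lem:identity}
For all $M$ and $\beta$,
\begin{equation}\label{eq:moments}
\av{d\psi^2}=1,\qquad \av{d\psi^4}=6ML-3 .
\end{equation}
Consequently,
\begin{equation}\label{eq:identity}
6L-e=e(1-ec)+\frac1M\av{d\,(\psi^2-eM)^2}+\frac3M .
\end{equation}
\end{lemma}
\begin{proof}
In \eqref{eq:error}, $W$ is a standard normal variable independent of $(d,\mathcal E)$. Taking second and fourth moments and averaging over time, we get
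\[
\av{\psi^2}=\av{(1-d)\psi^2}+1,\qquad
\av{\psi^4}=\av{(1-d)\psi^4}+6\av{(1-d)\psi^2}+3 .
\]
These are the identities \eqref{eq:moments}. For \eqref{eq:identity}, expand the square and use $\av{d}=c/M$.
\end{proof}

The identity explains both constants. To reach $e/6$, the channel must run at throughput $1/e$, and the squared error at a delivery must concentrate at $eM$.

\subsection{Optimizing $\beta$}

\begin{theorem}\label{thm:main}
For the policy of Section~\ref{sec:ebt} and any sequence of thresholds $\beta_M\ge0$,
\[
\liminf_{M\to\infty}L(M,\beta_M)\ge\frac e6\sigma^2 .
\]
Moreover,
\[
L(M,\beta_M)\to\frac e6\sigma^2
\quad\text{if and only if}\quad
\beta_M\sim\sigma\sqrt{eM},
\]
and in that case $c\to e^{-1}$.
\end{theorem}

\begin{proof}
The lower bound follows from \eqref{eq:identity}, since $c\le e^{-1}+o(1)$. For the equivalence, we insert \eqref{eq:rep} into $\av{d\psi^2}=1$ and obtain
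\begin{equation}\label{eq:sandwich}
\beta^2\av{d}\le1-\av{du}\le(\beta+1)^2\av{d}.
\end{equation}

Suppose that $L\to e/6$. Each term on the right of \eqref{eq:identity} has a nonnegative lower limit, so each tends to zero. Thus $c\to e^{-1}$ and $\av{d(\psi^2-eM)^2}=o(M)$. Given $\G_\infty$ and $\eta$, the variance of $\psi^2$ in \eqref{eq:rep} is $4(\beta+\eta)^2u+2u^2$. Therefore $\av{du^2}=o(M)$, and
\[
\av{du}\le\av{d}^{1/2}\av{du^2}^{1/2}\to0 .
\]
Since $\av{d}\sim1/(eM)$, \eqref{eq:sandwich} gives $\beta^2\sim eM$.

Conversely, suppose that $\beta^2\sim eM$. During an active period $u$ runs through $0,1,2,\dots$, so the square of its last value is at most twice the sum of its values. The Cauchy--Schwarz inequality and Lemmas~\ref{lem:wait} and~\ref{lem:backlog} give
\begin{equation}\label{eq:delay}
\av{du^2}\le2\av{u}\le2\alpha^{1/2}\av{u^2}^{1/2}=o(M).
\end{equation}
Apply Minkowski's inequality to \eqref{eq:rep}, and use $\av{d}\le\beta^{-2}$ from \eqref{eq:sandwich}:
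\[
(6ML-3)^{1/4}=\av{d\psi^4}^{1/4}
\le(\beta+2)\av{d}^{1/4}+\av{3du^2}^{1/4}
\le(1+o(1))(eM)^{1/4}.
\]
Hence $\limsup L\le e/6$.
\end{proof}

The theorem in \cite{CLS} is phrased in terms of an optimal threshold and the approximate error
\[
\hat L=\frac{\frac15\E[J^2]+\E[U^2]}{2M\,\E[I]}\,\sigma^2 .
\]
Here $I$ is the inter-delivery time and $U$ the transmission delay, averaged over deliveries. In our notation, $\E[I]=M/c$ and $\E[U^2]=\av{d(u+1)^2}/\av{d}$. That formulation follows at once.

\begin{corollary}\label{cor}
Let $\beta_M^*$ minimize $L(M,\cdot)$, exactly or up to $o(1)$. Then $\beta_M^*\sim\sigma\sqrt{eM}$. At $\beta_M^*$, and also at $\sigma\sqrt{eM}$, both $L$ and $\hat L$ tend to $e\sigma^2/6$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives everything except the limit of $\hat L$. The exit time $J$ has a geometric tail bound, so we may stop the martingales $S_h^2-h$ and $S_h^4-6hS_h^2+3h^2$ at $J$. With the overshoot bound, this gives $\E[J]\sim\beta^2$ and
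\[
3\E[J^2]=6\E[JS_J^2]-\E[S_J^4]\sim5\beta^4 .
\]
Also $\E[I]\sim eM$, and $\E[U^2]=o(M^2)$ by \eqref{eq:delay}. Thus $\hat L\to e/6$.
\end{proof}

\section{Unreliable Random Access Channels}\label{sec:erasure}
Now let each packet that escapes collision be erased independently with a fixed probability $\epsilon\in[0,1)$. As in \cite[Section~V]{CLS}, its sender stays active, which presupposes that the sender learns of the erasure. Rule \eqref{eq:rivest} is unchanged, and an erasure does not count as a collision.

\begin{theorem}\label{thm:erasure}
In this model, every sequence of thresholds satisfies
\[
\liminf_{M\to\infty}L(M,\beta_M)\ge\frac{e\sigma^2}{6(1-\epsilon)} .
\]
The NAEE tends to this value if and only if $\beta_M\sim\sigma\sqrt{eM/(1-\epsilon)}$.
\end{theorem}
\begin{proof}
Put $\gamma=(1-\epsilon)/e$, include past erasures in $\G_k$, and let constants depend on $\epsilon$. Now $\E[D\mid\G_k]=(1-\epsilon)P_1\le\gamma+1/N$.

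In Appendix~\ref{app:wait}, the delivery probability acquires the factor $1-\epsilon$. In Appendix~\ref{app:cap}, replace $e^{-1}$ by $\gamma$, and multiply $P_1$ and the group weight $1/(3m+3)$ by $1-\epsilon$.

In Appendix~\ref{app:backlog}, assume $\beta^2\sim M/\gamma$. Step~1 is unchanged. In Step~2, the term $2v\ell$ becomes $2(1-\epsilon)v\ell$. This keeps $\theta$ in the same interval and yields $\av{n(\gamma-D)}\le o(1)$. Step~3 then holds with $\gamma$ in place of $e^{-1}$.

Finally, Lemma~\ref{lem:identity} and the proof of Theorem~\ref{thm:main} apply with $1/\gamma$ in place of $e$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:end}
The asymptotically optimal EbT threshold is determined by the second and fourth moments of the error at deliveries. Beyond a crude waiting-time bound, the channel enters through two facts: its throughput is asymptotically at most $1/e$, and its backlog is $o(M)$ at the critical threshold. Our argument gives no rate of convergence. It would be useful to find the order of the critical backlog and the next term of the optimal threshold, and to treat sources with unequal variances.

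\appendices

\section{Proof of Lemma~\ref{lem:wait}}\label{app:wait}
A collision raises $\hat N$ by an amount between $1$ and $2$. Any other slot changes it by less than $1$, and lowers it by more than $0.6$ if $\hat N\ge1$. When $\hat N\ge2M$, a collision has probability at most $(Np)^2/2\le1/8$. Since $\frac18e+\frac78e^{-0.3}<0.99$, the process $H=e^{\hat N/2-M}$ satisfies $\E[H']\le0.99\,\E[H]+e$. Hence $\E[H]\le300$ in every slot, and
\begin{equation}\label{eq:tail}
\Pr(\hat N(k)>xM)\le300e^{-xM/6}\qquad(x\ge3).
\end{equation}
This proves the first bound.

Let $x\ge3$ be an integer and put $t=x^2M$. Suppose that $u(k)\ge t$ and that $\hat N\le xM$ in slots $k-t,\dots,k$. Among the $t$ slots before $k$, collisions then outnumber the other slots by at most $xM$. So at least $x(x-1)M/2$ of them are collision free.

By \eqref{eq:P}, given the past and the absence of a collision, a specified active node is delivered with probability
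\[
\frac{P_1/N}{P_0+P_1}=\frac1{N+y}.
\]
This is at least $1/((x+1)M)$ while $\hat N\le xM$. Conditioning successively on the collision-free slots, node~$1$ misses that many of them with probability at most $e^{-x(x-1)/(2x+2)}\le e^{-x/4}$. A union bound with \eqref{eq:tail} gives
\[
\Pr(u(k)\ge x^2M)\le300(x^2M+1)e^{-xM/6}+e^{-x/4}\le Ce^{-x/7}.
\]
The second bound follows. \qed

\section{Proof of Lemma~\ref{lem:cap}}\label{app:cap}
By \eqref{eq:P1}, the success probability is well above $1/e$ only when few nodes are active. In that situation deliveries merely keep pace with activations. We show that the activation rate varies slowly, so that the backlog is rarely small while this rate is above $1/e$.

\emph{Step 1: Averaging.} Call $Y$ a \emph{noise} if $\av{(\sum_{t=0}^{T-1}Y(k+t))^2}\le CT$ for all $T$ and $M$. Martingale differences with $\av{Y^2}\le C$ are noises, and so are the increments of a process bounded by $C$. We claim that
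\begin{equation}\label{eq:avg}
\av{ZY}\to0\quad\text{if $Z$ is slow and $Y$ is a noise.}
\end{equation}
For fixed $t$, we have $\av{(Z(k+t)-Z(k))^2}\to0$. For fixed $T$, shift invariance and Cauchy--Schwarz therefore give
\[
|\av{ZY}|=\Big|\Big\langle Z(k)\,\frac1T\sum_{t=0}^{T-1}Y(k+t)\Big\rangle\Big|+o(1)\le\frac C{\sqrt T}+o(1).
\]
Letting $T\to\infty$ proves \eqref{eq:avg}.

\emph{Step 2: The bound for $D$ implies the bound for $A$.} Let $J_j$ be the exit time of the walk attached to slot $j$. The $M$ first-cycle activations do not affect time averages. Apart from them, $A(k)=\sum_jD(j)\one(j+J_j-1=k)$. Put
\[
\Lambda(k)=\sum_jD(j)\Pr(j+J-1=k)\le1 .
\]
The sum of $A-\Lambda$ over a block $\mathcal I$ of $T$ slots is
\[
\sum_jD(j)\big[\one(j+J_j-1\in\mathcal I)-\Pr(j+J-1\in\mathcal I)\big].
\]
Since $D(j)$ does not depend on the walks attached to slots $j,j+1,\dots$, these terms are orthogonal. Their second moments sum to at most $\sum_j\Pr(j+J-1\in\mathcal I)\le T$. Thus $A-\Lambda$ is a noise, and the case $T=1$ gives
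\begin{equation}\label{eq:A2}
\av{A^2}\le4 .
\end{equation}
By \eqref{eq:avg} and shift invariance, $\av{ZA}=\langle\tilde ZD\rangle+o(1)$, where $\tilde Z(k)=\sum_h\Pr(J=h)Z(k+h-1)$. The process $\tilde Z$ is slow and has the same average as $Z$. So it suffices to prove the bound for $D$.

\emph{Step 3: The hazard rate.} We claim that for $\beta>0$, the function $r(h)=\Pr(J=h\mid J\ge h)$ is nondecreasing and at most $1/\beta$.

The chain $|S_h|$ has the symmetric transition density
\[
\Gamma(x,s)=\sqrt{2/\pi}\,e^{-(x^2+s^2)/2}\cosh(xs),\qquad x,s\ge0 .
\]
For nonnegative functions, write $f\preceq\tilde f$ if $f(x_1)\tilde f(x_2)\ge f(x_2)\tilde f(x_1)$ whenever $x_1<x_2$. Since $\partial_x\partial_s\log\Gamma\ge0$, we have $\det[\Gamma(x_i,s_j)]\ge0$ for $x_1<x_2$ and $s_1<s_2$. The integral operator $\Gamma$ therefore preserves $\preceq$, because
\[
\Gamma f(s_1)\Gamma\tilde f(s_2)-\Gamma f(s_2)\Gamma\tilde f(s_1)
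=\iint_{x_1<x_2}\big[f(x_1)\tilde f(x_2)-f(x_2)\tilde f(x_1)\big]\det[\Gamma(x_i,s_j)] .
\]
As $\Gamma1=1$, it also maps nonincreasing functions to nonincreasing functions.

Let $f_h$ be the density of $|S_h|$ on the event $\{J\ge h\}$. Then $f_1=\Gamma(0,\cdot)$ and $f_{h+1}=\Gamma(f_h\one_{[0,\beta)})$. The formula for $\Gamma$ shows that $f_1$ is nonincreasing and $f_1\preceq f_2$. By induction, every $f_h$ is nonincreasing and $f_h\preceq f_{h+1}$. Integrating the latter relation over $x_1<\beta\le x_2$ gives $r(h)\le r(h+1)$. Since $f_h$ is nonincreasing, Chebyshev's integral inequality gives
\[
r(h+1)\le\frac{\int_0^\beta f_h(x)\Pr(|W|\ge\beta-x)\,dx}{\int_0^\beta f_h(x)\,dx}
\le\frac1\beta\int_0^\beta\Pr(|W|\ge\beta-x)\,dx\le\frac1\beta .
\]

\emph{Step 4: The bound for $D$.} Fix an integer $m\ge1$, and put
\[
\mu=e^{-1}+1/m,\qquad\rho=e^{-1}+2/m,\qquad B=\one(N<m).
\]
As $m$ is arbitrary, it suffices to show that $\av{ZD}\le\rho\av{Z}+o(1)$. By passing to subsequences, we may assume that $\beta$ is bounded or tends to infinity.

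Node $i$ is active in slot $k$ whenever $|W_i(k-1)|\ge2\beta$. So if $\beta$ is bounded, then $\av{B}\to0$. In this case \eqref{eq:avg} and \eqref{eq:P1} give $\av{ZD}=\av{ZP_1}+o(1)\le\mu\av{Z}+o(1)$.

Now let $\beta\to\infty$. About the current walk of an inactive node $i$, the history $\G_k$ reveals only that $J>h_i$, where $h_i$ is the number of steps taken so far. These nodes therefore activate with probabilities $r(h_i+1)$, independently of each other and of $D$. Let $\lambda$ be the sum of these probabilities. Allowing for the node just delivered, we have
\[
\lambda\le\E[A\mid\G_k]\le\lambda+1/\beta .
\]
Step~3 gives $\Delta\lambda\ge-A/\beta$. Since $\av{\Delta\lambda}=0$ and $\av{A}=c\le1$, it follows that $\av{|\Delta\lambda|}\le2/\beta$. Hence $\chi=\min(1,(\lambda-\rho)^+)$ is slow.

Put $z=\mu/\rho<1$ and $\phi=\min(1,z^{N-m})$, and suppose that $\lambda\ge\rho$. If $N\ge m$, then $P_1\le\mu$, and
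\[
\E[\phi'\mid\G_k]\le\phi\,\E[z^{A-D}\mid\G_k]\le\phi\,e^{-\rho(1-z)+\mu(1/z-1)}=\phi .
\]
If $N<m$, then $\phi=1$, and $\phi'\le z$ whenever $A>m$. For large $M$, the inactive nodes contain $m+1$ disjoint groups whose activation probabilities each total at least $1/(3m+3)$. So $A>m$ has conditional probability at least $\delta=(1-e^{-1/(3m+3)})^{m+1}$. Combining the two cases and using \eqref{eq:avg},
\[
(1-z)\delta\av{B\chi}\le-\av{\chi\,\Delta\phi}\to0 .
\]
Now $(\lambda-\rho)^+\le\chi(1+\lambda)$, and $\av{\lambda^2}\le4$ by \eqref{eq:A2}. Cauchy--Schwarz thus gives $\av{B(\lambda-\rho)^+}\to0$.

Finally, let $F=(1-B)D+BA$. Checking the cases $B=0$ and $B=1$ shows that
\[
D\le F-\Delta\min(N,m),\qquad \E[F\mid\G_k]\le\rho+B(\lambda-\rho)^++1/\beta .
\]
Both $\Delta\min(N,m)$ and $F-\E[F\mid\G_k]$ are noises. By \eqref{eq:avg}, $\av{ZD}\le\rho\av{Z}+o(1)$. \qed

\section{Proof of Lemma~\ref{lem:backlog}}\label{app:backlog}
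Put $n=N/M$. We show that the channel delivers at rate $1/e$ whenever $n$ is not small. The inactive nodes supply traffic only at rate $(1-n)/e$, and this forces $n$ to be small.

\emph{Step 1: An inequality for Rivest's rule.} Define
\[
\kappa=\frac{e-1}{e-2}=2.39\ldots,\qquad \ell=e^{-1}-P_1,\qquad g=\kappa\,(2e^{-1}-P_0-P_1).
\]
By \eqref{eq:rivest}, $\E[\Delta\hat N\mid\G_k]$ equals $g$ if $y>0$, and is at least $g$ if $y=0$. Using $yP_1=NP_0$, we find
\begin{equation}\label{eq:key}
(N-y)g-\kappa N\ell=\kappa\big[yP_0-(2y-N)/e\big]\ge0 .
\end{equation}
The inequality is clear for $y=0$. For $y>0$, it follows from
\[
P_0=(1+1/y)^{-N}\ge e^{-N/y}\ge(2-N/y)/e .
\]

\emph{Step 2: A large backlog is served at full rate.} Let
\[
V=\tfrac12\hat N^2+\tfrac12\big((2N-\hat N)^+\big)^2,\qquad v=(2N-y)^+ .
\]
Since $|\hat N-y|\le1$ and $|\Delta\hat N|\le2$, a first-order expansion gives
\[
\Delta V\le2v(A-D)+(y-v)\Delta\hat N+C(1+A^2).
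\]
The processes $n$ and $v/M$ are slow, because their increments are at most $C(1+A)/M$ in size. Lemma~\ref{lem:cap} therefore gives $\av{v(A-D)}\le\av{v\ell}+o(M)$. We average the expansion, using \eqref{eq:A2} and the fact that $y-v\le0$ when $y=0$:
\begin{equation}\label{eq:drift}
0\le\av{2v\ell+(y-v)g}+o(M).
\end{equation}

By \eqref{eq:key}, we have $2v\ell+(y-v)g\le-\theta N\ell$ for some $\theta\in[2\kappa-4,2\kappa]\subset[\frac12,5]$. Indeed, if $y<2N$, then $y-v=-2(N-y)$, and we take $\theta=2\kappa-2v/N$. If $y\ge2N$ and $y>0$, then $v=0$, and we take $\theta=\kappa y/(y-N)$. If $y=N=0$, both sides vanish.

Since $N\ell\ge-1$ by \eqref{eq:P1}, we have $\theta N\ell\ge\frac12N\ell-5$. Thus \eqref{eq:drift} yields
\begin{equation}\label{eq:full}
\av{n(e^{-1}-D)}=\av{n\ell}\le o(1).
\end{equation}

\emph{Step 3: A large backlog cannot persist.} Let $q_i=1$ if node $i$ is active and $q_i=\psi_i^2/\beta^2$ otherwise. Put $q=\frac1M\sum_iq_i\in[0,1]$. This process is slow, since $|\Delta q_i|\le d_i+2|W_i|/\beta$.

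Condition on the errors and transmissions up to and including slot $k$. The expected change in $q_i$ is at most $\beta^{-2}$ for an inactive node, at most $\beta^{-2}-1$ for a delivered node, and zero for any other node. As $\beta^2\sim eM$, the conditional mean of $M\Delta q$ is at most $(1-n)/e-D+o(1)$, uniformly in the state.

Now average the identity
\[
M\Delta(qn^2)=n^2M\Delta q+q'(n+n')(A-D).
\]
The weight $q'(n+n')$ is slow, so Lemma~\ref{lem:cap} lets us replace $A$ by $e^{-1}$ in an upper bound. We may then replace the weight by $2qn$ at a cost of $o(1)$. The result is
\[
e^{-1}\av{n^3}\le\av{(n^2+2qn)(e^{-1}-D)}+o(1)\le3\av{n(e^{-1}-D)}+o(1).
\]
The second inequality is Lemma~\ref{lem:cap} for the slow process $n(3-n-2q)$. By \eqref{eq:full}, $\av{n^3}\to0$. Hence $\alpha=\av{n}\le\av{n^3}^{1/3}\to0$. \qed

\end{document}
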